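# Exactly One Voting Rule Is Robust in Virtual Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In virtual democracy, a voting rule is applied to machine-learned predictions of the voters' rankings. Kahng, Lee, Noothigattu, Procaccia, and Psomas asked which rules are then likely to return the outcome that the true rankings would have produced. We answer this question for a class of noise models that includes the Mallows model. Subject to a weak consistency axiom, and up to asymptotic equivalence, *exactly one* rule is robust in large electorates: the positional scoring rule whose scores form an eigenvector of the noise. Under Mallows noise with four or more alternatives this rule is not Borda count, and its scores approach a cosine as the number of alternatives grows. For Mallows noise we also prove a quantitative uniqueness theorem that holds for every number of voters and is polynomial in the number of alternatives. Finally, we show that the same rule is the most predictable anonymous and neutral rule in close elections, even if the predicted ballots may be processed arbitrarily.

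## 1 Introduction

A decision made by voting draws its authority from the people who voted. *Virtual democracy* (Noothigattu et al., 2018) tries to keep that authority when decisions are too frequent for anyone to vote on them. It learns a model of each participant and lets the models cast the ballots. The approach has been used, for example, to choose the recipients of food donations.

Learned models make mistakes, so the virtual election may disagree with the real one. Kahng et al. (2019) proposed choosing the voting rule to make such disagreement unlikely. They modeled each predicted ranking as a Mallows perturbation of the voter's own true ranking, and proved two results. Borda count is unlikely to reverse two alternatives whose average scores differ by more than a noise-dependent threshold. Every pairwise-majority consistent (PMC) rule, on the other hand, can reverse a pair despite a linear majority margin.

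These results leave the general problem open. They concern one rule and one family of rules, and they measure margins differently in the two cases. Moreover, the threshold in the guarantee for Borda count does not shrink as voters are added. We therefore hold all rules to one standard and ask:

> *Which voting rules make the virtual election agree with the real one, with probability tending to one, for almost every large electorate?*

### 1.1 Our Approach and Results

Noise moves an alternative from position $i$ to position $j$ with some probability $P_{ij}$. Up to scaling, the matrix $P$ has a unique strictly decreasing eigenvector. We call the scoring rule with these scores the *spectral rule*. Noise multiplies all its expected score differences by the same positive constant, so it is robust (Theorem 4.1).

Our main result is the converse: every robust rule is asymptotically the spectral rule (Theorem 5.1). The only axiom is a weak form of efficiency, satisfied by all scoring rules, all PMC rules, and single transferable vote (STV). We assume no anonymity, continuity, or additivity.

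The idea is that a rule which survives one round of noise must survive many. Repeated noise drives almost every electorate to a state in which all reasonable rules agree, and the ranking they agree on is the spectral ranking of the original electorate.

This argument needs enough voters to populate all $m!$ rankings of the $m$ alternatives. For Mallows noise and neutral, swap-responsive rules, Theorem 5.3 removes that limitation. For every number of voters, the probability that a rule overturns a spectral score gap of $\gamma$ is at most a polynomial in $m/\gamma$ times a measure of its sensitivity to noise. The proof rests on an analysis of the spectrum of the Mallows kernel. That analysis also shows that, for large $m$, position $j$ should receive approximately

$$\cos\frac{\pi(j-1/2)}{m}$$

points, whatever the fixed Mallows parameter (Theorem 3.3).

One might instead keep a favorite rule and correct statistically for the noise. Theorem 6.1 limits this strategy. Under impartial culture, no processing of the predicted ballots makes another anonymous and neutral rule as predictable as the uncorrected spectral rule, apart from its reverse.

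### 1.2 Related Work

The closest work is that of Kahng et al. (2019), whose question and Mallows setting we adopt. Swap dominance, and the observation that common rules respect it, are due to Noothigattu et al. (2018). Our condition on the noise corresponds to the swap-increasing distances of Caragiannis, Procaccia, and Shah (2016). In their setting all voters share one ground truth, and large families of rules recover it. Uniqueness arises here because true rankings differ across voters.

Mallows perturbations of individual ballots also appear in smoothed social choice (Flanigan, Halpern, and Psomas, 2022) and in experiments on winner robustness (Boehmer et al., 2022). Young (1975) characterized scoring rules through consistency under merging electorates. Corollary 5.2 characterizes them through noise instead.

Theorem 6.1 follows the approach of Majority is Stablest (Mossel, O'Donnell, and Oleszkiewicz, 2010) by reducing to a Gaussian inequality. Heilman (2022) studies the stability of ranked voting when ballots are resampled uniformly. That noise treats all score vectors alike and lies outside our class.

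Finally, we borrow from the theory of Markov chains. Monotone eigenvectors of monotone chains are classical (Keilson and Kester, 1977). Lemma 3.2(b) is analogous to Aldous' spectral gap identity (Caputo, Liggett, and Richthammer, 2010). The cosine eigenfunction is familiar from shuffling by adjacent transpositions (Wilson, 2004), and Appendix A uses the comparison method of Diaconis and Saloff-Coste (1993).

## 2 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives and $\mathcal L$ the set of rankings of $A$. The position of $x$ in $\sigma$ is $\sigma^{-1}(x)$. We write $\sigma^{xy}$ for $\sigma$ with $x$ and $y$ exchanged, and set $\mathcal L_{xy}=\{\sigma:x\succ_\sigma y\}$. A function $v$ on $\mathcal L$ is *$xy$-odd* if $v(\sigma^{xy})=-v(\sigma)$ for all $\sigma$. Inner products of functions on $\mathcal L$ are taken under the uniform distribution.

An *electorate* is a probability distribution $p$ on $\mathcal L$. "Almost every electorate" refers to Lebesgue measure on the simplex. We say that $x$ *dominates* $y$ in $p$ if $p(\sigma)>p(\sigma^{xy})$ for every $\sigma\in\mathcal L_{xy}$. This is the strict form of swap dominance.

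### 2.1 Voting Rules

A voting rule $f$ maps each profile $\boldsymbol\sigma\in\mathcal L^n$, for each $n$, to a ranking. It may be randomized, with independent randomness in each application. It is *anonymous* if its output distribution ignores the order of the voters, and *neutral* if that distribution commutes with relabeling the alternatives.

A *scoring rule* has a non-increasing, nonconstant vector $\beta\in\mathbb R^m$. It orders alternatives by $\sum_i\beta_{\sigma_i^{-1}(x)}$, breaking ties uniformly at random. Borda count is the case in which $\beta_j$ is affine in $j$. A rule is *PMC* if it returns the pairwise majority relation whenever that relation is a ranking.

We use two further properties.

- **Dominance consistency.** If, in the empirical distribution of $\boldsymbol\sigma$, $x$ dominates $y$ whenever $x\succ_\tau y$, then $f(\boldsymbol\sigma)=\tau$.
- **Swap responsiveness.** If a voter who prefers $y$ to $x$ exchanges the two, the probability that $f$ ranks $x$ above $y$ does not decrease.

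If $x$ dominates $y$, then $x$ beats $y$ by majority, has a higher score under every scoring rule, and has more first-place votes in every subset containing both. Thus PMC rules, scoring rules, and STV (ranking in reverse order of elimination) are dominance-consistent. Scoring rules, Copeland, and maximin with uniform tie-breaking are neutral and swap-responsive.

### 2.2 Noise Models

Let $K(\sigma,\tau)$ be the probability of predicting $\tau$ for a voter whose true ranking is $\sigma$. A *noise model* is a symmetric, invertible stochastic matrix $K$ with positive entries, which is invariant under relabeling the alternatives and satisfies

$$K(\sigma,\tau)>K(\sigma,\tau^{xy})\qquad\text{for all }x\neq y\text{ and }\sigma,\tau\in\mathcal L_{xy}.\tag{1}$$

That is, exchanging a correctly ordered pair makes a prediction less likely.

The Mallows (1957) model has $K(\sigma,\tau)\propto\phi^{d_{\rm KT}(\sigma,\tau)}$, where $\phi\in(0,1)$ and $d_{\rm KT}$ counts the pairs ordered differently. It satisfies (1) (Caragiannis, Procaccia, and Shah, 2016), and its matrix is positive definite (Zagier, 1992). It is therefore a noise model. So is any mixture over $\phi$, which covers voters whose prediction accuracies vary independently of their preferences.

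### 2.3 Robustness

Under $\Pr_p$, the true profile $\boldsymbol\sigma^\star$ consists of $n$ independent draws from $p$. The predicted profile $\boldsymbol\sigma$ is obtained by applying $K$ independently to each voter, so it consists of independent draws from $pK$.

**Definition 2.1.** A rule $f$ is *robust* if $\Pr_p[f(\boldsymbol\sigma^\star)=f(\boldsymbol\sigma)]\to1$ as $n\to\infty$, for almost every $p$. Rules $f$ and $g$ are *equivalent* if $\Pr_p[f(\boldsymbol\sigma^\star)=g(\boldsymbol\sigma^\star)]\to1$ for almost every $p$.

We also need a measure for finite $n$. Errors near a tie are unavoidable, so we measure the width of the range of races in which errors occur. A *swing* from $y$ to $x$ is a pair $(p,d)$ such that $p$ and $p+d$ are electorates, $d$ is $xy$-odd, and $d\ge0$ on $\mathcal L_{xy}$. Its size $|d|=\sum_{\sigma\in\mathcal L_{xy}}d(\sigma)$ is the fraction of voters who exchange the pair in favor of $x$.

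**Definition 2.2.** Let $\operatorname{flip}_{xy}(p)$ be the probability under $\Pr_p$ that $f(\boldsymbol\sigma^\star)$ and $f(\boldsymbol\sigma)$ order $x,y$ differently. The *fragility* of $f$ is

$$\operatorname{frag}_n(f)=\sup\ |d|\int_0^1\operatorname{flip}_{xy}(p+ud)\,du,$$

where the supremum is over all pairs $x,y$ and all swings $(p,d)$ from $y$ to $x$.

## 3 From Noise to Scores

Fix a noise model. Let $P_{ij}$ be the probability that the alternative in true position $i$ is predicted in position $j$. The matrix $P$ is symmetric, stochastic, and entrywise positive. For a pair $x,y$, define

$$H(\sigma,\tau)=K(\sigma,\tau)-K(\sigma,\tau^{xy}),\qquad \sigma,\tau\in\mathcal L_{xy}.$$

By (1), $H$ is entrywise positive. The operator $K$ preserves $xy$-odd functions and acts on their restrictions to $\mathcal L_{xy}$ as $H$.

**Lemma 3.1.** *The matrix $P$ has a unique eigenvector $\alpha$ with $\alpha_1>\dots>\alpha_m$, $\sum_j\alpha_j=0$, and $\frac1m\sum_j\alpha_j^2=1$. Its eigenvalue $\lambda$ lies in $(0,1)$.*

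*Proof.* Let $\sigma$ place $x,y$ in positions $j,j+1$. For any $\beta\in\mathbb R^m$,

$$(P\beta)_j-(P\beta)_{j+1}=\sum_{\tau\in\mathcal L_{xy}}H(\sigma,\tau)\big(\beta_{\tau^{-1}(x)}-\beta_{\tau^{-1}(y)}\big).\tag{2}$$

This is positive whenever $\beta$ is non-increasing and nonconstant. The vectors with sum zero are preserved by $P$ and have coordinates $(\beta_j-\beta_{j+1})_{j<m}$. In these coordinates, $P$ is therefore an entrywise positive matrix. The Perron–Frobenius theorem gives existence, uniqueness, and $\lambda>0$. Finally, $\lambda<1$ because $P$ is positive and stochastic and $\alpha$ is nonconstant. ∎

The *spectral rule* $f_\alpha$ is the scoring rule with vector $\alpha$. Write

$$\psi_{xy}(\sigma)=\alpha_{\sigma^{-1}(x)}-\alpha_{\sigma^{-1}(y)},\qquad \operatorname{gap}_{xy}(p)=\sum_\sigma p(\sigma)\psi_{xy}(\sigma).$$

Also set $\delta_j=\alpha_j-\alpha_{j+1}$, $\delta=\min_j\delta_j$, and $R=\alpha_1-\alpha_m\le2\sqrt m$. On $\mathcal L_{xy}$ we have $\delta\le\psi_{xy}\le R$.

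**Lemma 3.2.** *For every pair $x,y$:*

*(a) $K\psi_{xy}=\lambda\psi_{xy}$, and hence $\operatorname{gap}_{xy}(pK)=\lambda\operatorname{gap}_{xy}(p)$.*

*(b) All eigenvalues of $K$ on mean-zero functions have modulus at most $\lambda$. On $xy$-odd functions orthogonal to $\psi_{xy}$, they have modulus less than $\lambda$.*

*(c) If $\operatorname{gap}_{xy}(p)>0$, then $x$ dominates $y$ in $pK^t$ for all sufficiently large $t$.*

*Proof.* Part (a) follows from $P\alpha=\lambda\alpha$.

Thus $\psi_{xy}$ restricts to a positive eigenvector of the positive matrix $H$. Perron–Frobenius gives the second assertion of (b). For the first, let $v$ be a nonconstant eigenfunction. For some pair $z,w$, the function $v(\sigma)-v(\sigma^{zw})$ is nonzero. It is a $zw$-odd eigenfunction with the same eigenvalue, which therefore has modulus at most $\lambda$.

For (c), let $\bar p(\sigma)=p(\sigma^{xy})$. The function $p-\bar p$ is $xy$-odd and has positive inner product with $\psi_{xy}$. By (b) and symmetry of $K$, the functions $\lambda^{-t}(p-\bar p)K^t$ converge to a positive multiple of $\psi_{xy}$. They are eventually positive on $\mathcal L_{xy}$. ∎

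We can describe the spectral rule of the Mallows model more explicitly.

**Theorem 3.3.** *Under Mallows noise:*

*(a) For every $\phi$, the spectral rule is Borda count if and only if $m=3$. For fixed $m$, its scores tend to the normalized Borda scores as $\phi\to1$.*

*(b) For fixed $\phi$ there is $s=s(\phi)>0$ such that, as $m\to\infty$,*

$$\max_j\Big|\alpha_j-\sqrt2\cos\frac{\pi(j-1/2)}m\Big|\to0,\qquad m^2(1-\lambda)\to\frac{\pi^2s^2}2.$$

Here $s$ is the limiting root mean square displacement of an alternative far from both ends of the ranking.

The next lemma makes Lemma 3.2(c) quantitative. It shows that dominance, which consists of $m!/2$ inequalities, sets in while the score gap has shrunk only by a polynomial factor.

**Lemma 3.4.** *For Mallows noise there is $C=C(\phi)$ such that, for all $m\ge3$:*

*(a) $1-\lambda\ge1/(Cm^2)$ and $\log(1/\lambda)\le C/m^2$.*

*(b) $\delta\ge m^{-C}$.*

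*(c) For every $\gamma\in(0,1]$ there is an integer $T\le Cm^2\log(m/\gamma)$ with the following property. Whenever $\operatorname{gap}_{xy}(p)\ge\gamma$, $x$ dominates $y$ in $pK^T$, and $1/2\le m!\,(pK^T)(\tau)\le2$ for all $\tau$.*

Both results are proved in Appendix A.

## 4 Robustness of the Spectral Rule

The guarantee for the spectral rule applies to every positive score gap.

**Theorem 4.1.** *Fix a noise model. For every true profile in which the average spectral score of $x$ exceeds that of $y$ by $\gamma>0$,*

$$\Pr[x\succ_{f_\alpha(\boldsymbol\sigma)}y]\ge1-\exp\Big(-\frac{n\lambda^2\gamma^2}{2R^2}\Big).$$

*Moreover, $f_\alpha$ is robust and $\operatorname{frag}_n(f_\alpha)\le 3R/(\lambda\delta\sqrt n)$. Under Mallows noise, this is at most $m^{C}/\sqrt n$ for some $C=C(\phi)$.*

*Proof.* The variables $\psi_{xy}(\sigma_i)$ are independent and lie in $[-R,R]$. Their average has expectation $\lambda\gamma$ by Lemma 3.2(a), so the first claim is Hoeffding's inequality.

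The same inequality, applied to samples from $p$ and from $pK$, gives

$$\operatorname{flip}_{xy}(p)\le2\exp\Big(-\frac{n\lambda^2\operatorname{gap}_{xy}(p)^2}{2R^2}\Big).$$

All gaps are nonzero for almost every $p$, so $f_\alpha$ is robust.

Along a swing, $\operatorname{gap}_{xy}(p+ud)$ is affine in $u$ with slope at least $2\delta|d|$. Integrating the last bound over $u\in\mathbb R$ gives at most $\sqrt{2\pi}R/(\lambda\delta|d|\sqrt n)$. This proves the fragility bound, and Lemma 3.4 gives its Mallows form. ∎

## 5 Non-Robustness of All Other Rules

We now prove the main theorem.

**Theorem 5.1.** *For every noise model, a dominance-consistent rule is robust if and only if it is equivalent to the spectral rule.*

*Proof.* Since $K$ is invertible, $p\mapsto pK$ is an injective affine map of the simplex into itself. Preimages of null sets are therefore null.

Suppose $f$ is equivalent to $f_\alpha$. For almost every $p$, the two rules agree with probability tending to one on samples from both $p$ and $pK$. Theorem 4.1 then shows that $f$ is robust.

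Conversely, suppose $f$ is robust. For almost every $p$, all gaps are nonzero and the convergence in the definition of robustness holds at each of $p,pK,pK^2,\dots$. Fix such a $p$, and let $\tau$ rank the alternatives by expected spectral score. By Lemma 3.2(c), there is $T$ such that $x$ dominates $y$ in $pK^T$ whenever $x\succ_\tau y$.

Set $\boldsymbol\sigma^0=\boldsymbol\sigma^\star$, and obtain $\boldsymbol\sigma^{t+1}$ by applying fresh noise to $\boldsymbol\sigma^t$. The pair $(\boldsymbol\sigma^t,\boldsymbol\sigma^{t+1})$ is distributed as the true and predicted profiles under $\Pr_{pK^t}$. Hence

$$\Pr_p[f(\boldsymbol\sigma^\star)\ne\tau]\le\sum_{t<T}\Pr[f(\boldsymbol\sigma^t)\ne f(\boldsymbol\sigma^{t+1})]+\Pr[f(\boldsymbol\sigma^T)\ne\tau].$$

Each summand tends to zero by robustness, and $T$ does not depend on $n$. The last term tends to zero by the law of large numbers and dominance consistency. Since also $\Pr_p[f_\alpha(\boldsymbol\sigma^\star)=\tau]\to1$, the rules are equivalent. ∎

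**Corollary 5.2.** *A dominance-consistent rule is robust under some noise model if and only if it is equivalent to a scoring rule with strictly decreasing scores.*

*Proof.* By Theorem 5.1, it suffices to realize each strictly decreasing $\beta$, normalized as in Lemma 3.1, as a spectral vector. Take

$$K(\sigma,\tau)=\frac12\mathbf 1[\sigma=\tau]+\frac1{2\,m!}\Big(1+\frac1{2m}\sum_x\beta_{\sigma^{-1}(x)}\beta_{\tau^{-1}(x)}\Big).$$

This matrix is stochastic, entrywise positive, positive definite, and invariant under relabeling. It satisfies (1) by the rearrangement inequality. Its position matrix is a linear combination of the identity, the all-ones matrix, and $\beta\beta^{\mathsf T}$, so $\beta$ is an eigenvector. ∎

In particular, no PMC rule is robust under any noise model, and neither is STV. Consider the electorate used by Kahng et al. (2019), in which slightly more than half the voters have ranking $x\succ y\succ\cdots$ and the rest move $x$ to the bottom. These rules put $x$ first throughout a neighborhood of this electorate. But $\operatorname{gap}_{yx}$ is close to $(\alpha_2-\alpha_m)/2>0$.

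Scoring rules with different normalized vectors disagree on an open set of electorates. By Theorem 3.3(a), then, for $m\ge4$ Borda count is not robust under any Mallows model, and no dominance-consistent rule is robust under all of them. This is compatible with the guarantee of Kahng et al., which concerns only gaps above a threshold.

The next theorem shows that uniqueness does not depend on having exponentially many voters.

**Theorem 5.3.** *For Mallows noise there is $C=C(\phi)$ such that the following holds for all $m\ge3$ and $n\ge1$. Let $f$ be neutral and swap-responsive. For every $\gamma\in(0,1]$ and every electorate $p$ with $\operatorname{gap}_{xy}(p)\ge\gamma$,*

$$\Pr_p[y\succ_{f(\boldsymbol\sigma^\star)}x]\le(m/\gamma)^C\operatorname{frag}_n(f).$$

Thus any such rule whose fragility is at most $\operatorname{poly}(m)/\sqrt n$, as that of the spectral rule is, must respect spectral gaps of size $\gamma$ once $n\ge\operatorname{poly}(m/\gamma)$.

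*Proof.* We omit the subscripts $xy$. For an electorate $r$, let $q(r)=\Pr_r[y\succ_{f(\boldsymbol\sigma^\star)}x]$. Then

$$q(r)\le q(rK)+\operatorname{flip}(r).\tag{3}$$

Also, $q(r+d)\le q(r)$ for every swing $(r,d)$. Indeed, a sample from $r$ can be turned into a sample from $r+d$ by exchanging the pair in favor of $x$ on some ballots, and $f$ is swap-responsive.

*Step 1: follow a swing through the noise.* Let $S=\sum_{\sigma\in\mathcal L_{xy}}p(\sigma)\psi(\sigma)$, so $S\ge\gamma$. Let $d$ be the odd function equal to $\gamma p/(4S)$ on $\mathcal L_{xy}$, and put $p_u=p-(1-u)d$ for $u\in[0,1]$. Then $(p_0,d)$ is a swing ending at $p$, and $\operatorname{gap}(d)=\gamma/2$. Consequently

$$\operatorname{gap}(p_u)\ge\gamma/2,\qquad q(p)\le q(p_u).$$

Take $T$ from Lemma 3.4(c) for $\gamma/2$. Since $H$ is positive, $(p_0K^t,dK^t)$ is a swing for every $t$. Its size satisfies $2R|dK^t|\ge\operatorname{gap}(dK^t)=\lambda^t\gamma/2$. Therefore, for $t\le T$,

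$$\int_0^1\operatorname{flip}(p_uK^t)\,du\le\frac{4R}{\gamma\lambda^T}\operatorname{frag}_n(f).\tag{4}$$

*Step 2: bound $q$ at time $T$.* Let $r=p_uK^T$ and $\bar r(\sigma)=r(\sigma^{xy})$. Since $x$ dominates $y$ in $r$, the pair $(\bar r,r-\bar r)$ is a swing. Neutrality gives $q(r)\le q(\bar r)=1-q(r)$, so $q(r)\le1/2$.

Let $\rho$ be the maximal correlation between one voter's true and predicted rankings under $r$. Equivalently, $1-\rho^2$ is the largest constant such that

$$\mathbb E_r(g(\sigma^\star)-h(\sigma))^2\ge(1-\rho^2)\operatorname{Var}_r g\qquad\text{for all }g,h.$$

Under the uniform electorate, the maximal correlation is $\lambda$ by Lemma 3.2. Since $r$ is within a factor of two of uniform, comparing each side of this inequality gives $1-\rho^2\ge(1-\lambda^2)/4$.

The maximal correlation of a product of independent pairs is the largest of their individual maximal correlations (Witsenhausen, 1975). The same inequality therefore holds for functions of the two whole profiles and of the rule's independent randomness. Apply it to the two indicators that $f$ ranks $y$ above $x$:

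$$\operatorname{flip}(r)\ge\frac{1-\lambda^2}4\,q(r)(1-q(r))\ge\frac{1-\lambda}8\,q(r).\tag{5}$$

*Step 3: combine.* Iterate (3) from $p_u$, apply (5), and integrate using (4). This yields

$$q(p)\le\Big(T+\frac8{1-\lambda}\Big)\frac{4R}{\gamma\lambda^T}\operatorname{frag}_n(f).$$

By Lemma 3.4, each of $T$, $(1-\lambda)^{-1}$, and $\lambda^{-T}$ is bounded by a power of $m/\gamma$ depending only on $\phi$. Since $R\le2\sqrt m$, the theorem follows. ∎

## 6 Close Elections

So far, the same rule has been applied to the true and predicted ballots. Now let one rule $f$ define the desired outcome, and let an arbitrary rule $g$ estimate it from the predictions. For example, $g$ might invert $K$ before applying $f$. We evaluate the pair under impartial culture, meaning the uniform electorate, where every race is close.

**Theorem 6.1.** *Fix a noise model and a pair $x,y$. Let $f$ be anonymous and neutral, and let $g$ be any rule. Under impartial culture,*

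$$\liminf_{n\to\infty}\Pr\big[f(\boldsymbol\sigma^\star)\text{ and }g(\boldsymbol\sigma)\text{ order }x,y\text{ differently}\big]\ge\frac{\arccos\lambda}{\pi}.$$

*The probability converges to this bound for $f=g=f_\alpha$. Whenever it converges to the bound,*

$$\max\big\{\Pr[f(\boldsymbol\sigma^\star)=f_\alpha(\boldsymbol\sigma^\star)],\ \Pr[f(\boldsymbol\sigma^\star)\text{ is the reverse of }f_\alpha(\boldsymbol\sigma^\star)]\big\}\to1.$$

The proof is in Appendix B. It passes to a Gaussian limit, in which half-spaces are the most stable sets. Lemma 3.2(b) then identifies the half-space.

For Mallows noise, Theorem 3.3 shows that the optimal error probability is $(1+o(1))s/m$ as $m\to\infty$. For Borda count, the correlation between true and predicted score differences is

$$1-\frac{6}{m(m^2-1)}\sum_{i,j}P_{ij}(i-j)^2=1-\frac{6s^2+o(1)}{m^2}.$$

By the central limit theorem, its error probability is therefore larger than optimal by a factor tending to $\sqrt{12}/\pi\approx1.10$.

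## 7 Discussion

Requiring a virtual election to reproduce the real one determines the voting rule. The results support the preference of Kahng et al. for positional rules, since robustness forces additivity. They also indicate why Borda count performs well: it is the heavy-noise limit of the robust rule, and with many alternatives its error in close elections is about ten percent above optimal. The cosine scores are just as easy to tally and require no estimate of $\phi$, although exact robustness at finite $m$ requires the eigenvector itself.

The analysis has two main limitations. The exponent in Theorem 5.3 depends on $\phi$, and we have not controlled it as $\phi\to1$. We also assume that errors are independent across voters and treat alternatives symmetrically. Learned models may have shared errors that depend on the features of the alternatives, and characterizing robustness under such errors remains open.

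# Appendix

## A Omitted Proofs from Section 3

Throughout this appendix, $K$ is the Mallows kernel. The letters $c,C$ denote positive constants that depend only on $\phi$ and may change between uses.

### A.1 Displacements

Let $j+D_j$ be the predicted position of the alternative in true position $j$, and let $b(t)=t\phi^t/(1-\phi^t)$. We use three known facts.

1. $\Pr[|D_j|\ge r]\le2\phi^r/(1-\phi)$ (Braverman and Mossel, 2009).
2. Alternatives at true distance $d$ are reversed with probability $b(d)-b(d+1)$ (Mallows, 1957).
3. A Mallows ranking is generated by inserting the alternatives in their true order, with the $k$th placed ahead of exactly $V_k$ earlier ones. The $V_k$ are independent, and $\Pr[V_k=v]\propto\phi^v$ for $0\le v<k$ (Doignon, Pekeč, and Regenwetter, 2004).

Summing the second fact over the other alternatives gives

$$\mathbb ED_j=b(j)-b(m+1-j).\tag{6}$$

The limiting displacement law was studied by Gnedin and Olshanski (2012). We need only the following.

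**Claim A.1.** *There is $s>0$ such that $\mathbb ED_j^2\to s^2$ as $\min(j,m-j)\to\infty$. If also $\min(i,m-i)\to\infty$ and $|i-j|\to\infty$, then $\mathbb ED_iD_j\to0$.*

*Proof.* Take independent $G_k$ with $\Pr[G_k=v]=(1-\phi)\phi^v$ for $v\ge0$, and set $V_k=G_k\bmod k$. Then $D_j$ is $-V_j$ plus the number of later insertions ahead of alternative $j$. When $r$ alternatives are behind $j$, insertion $k$ lands ahead of it if $V_k>r$. Otherwise $r$ increases by one.

Define $D_j^*$ by running this recursion forever, with $G_k$ in place of $V_k$. The expected number of insertions ahead of $j$ is at most $\sum_{r\ge1}\phi^r/(1-\phi^r)<\infty$. Thus $D_j^*$ is a fixed, almost surely finite function of $(G_j,G_{j+1},\dots)$, and $\Pr[D_j\ne D_j^*]\to0$ in the stated limit.

Approximating this function by functions of finitely many coordinates shows that $D_i^*$ and $D_j^*$ become independent as $|i-j|\to\infty$. Fact 1 gives convergence of moments, and (6) gives $\mathbb ED_j^*=0$. Set $s^2=\mathbb E(D_j^*)^2$, which is positive since $\Pr[D_j^*=-1]>0$. ∎

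### A.2 The Spectrum of the Mallows Kernel

Let $U_\ell$ be the span of the functions that depend only on the positions of some $\ell$ alternatives. *Level $\ell$* is the orthogonal complement of $U_{\ell-1}$ in $U_\ell$. It has dimension at most $m^{2\ell}$ and is preserved by $K$.

Every eigenvalue at level $\ell$ has an eigenfunction at that level depending on only $\ell$ alternatives. To obtain one, choose $\ell$ alternatives such that some function of their positions is not orthogonal to a given eigenfunction. Then average the eigenfunction over relabelings of the other alternatives.

We use two standard facts about representations of the symmetric group (Diaconis, 1988). Level $\ell$ is the sum of the isotypic components indexed by partitions $\nu$ of $m$ with $\nu_1=m-\ell$. On the component of $\nu$, the sum of all transpositions acts as the scalar $\sum_{(i,j)\in\nu}(j-i)$, which is at most $m(\nu_1-1)/2$.

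Let $S_j$ be the operator that exchanges positions $j$ and $j+1$, and put $\Lambda=\sum_j(I-S_j)$.

**Claim A.2.** *We have $-\log K\succeq c\Lambda$, and $\Lambda\succeq \frac{\ell}{4m^2}I$ on level $\ell$. Hence every eigenvalue of $K$ at level $\ell$ is at most $e^{-c\ell/m^2}$.*

*Proof.* Let $B=\prod_{j\text{ odd}}(I+\phi S_j)/(1+\phi)$. Every permutation factors uniquely as a product of some of these disjoint adjacent transpositions and a minimal coset representative, with inversion numbers adding. Thus $K=BQ$, where $Q$ is an average of permutation operators. It follows that $K^2=BQQ^{\mathsf T}B\preceq B^2$.

Both $K$ and $B$ are positive definite, and the logarithm is operator monotone. Therefore

$$-\log K\succeq-\log B=\frac12\log\Big(\frac{1+\phi}{1-\phi}\Big)\sum_{j\text{ odd}}(I-S_j).$$

Averaging with the same inequality for even $j$ proves the first assertion.

Any transposition $S$ of positions is a product of adjacent ones using each $S_j$ at most twice. Hence $\|v-Sv\|^2\le4m\sum_j\|v-S_jv\|^2$, that is, $I-S\preceq4m\Lambda$. Summing over transpositions gives $\sum_S(I-S)\preceq2m^3\Lambda$. On level $\ell$, the left side is at least $\binom m2-m(m-\ell-1)/2=m\ell/2$. ∎

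Identify a function of the positions $(j_1,\dots,j_\ell)$ of $\ell$ alternatives with a step function on $[0,1]^\ell$, equal to zero on cells with repeated positions. For $k\in\mathbb Z_{\ge0}^\ell$, put $w_k(u)=\prod_i\cos(\pi k_iu_i)$. Let $a=\pi^2s^2/2$.

**Claim A.3.** *Fix $\ell\ge1$. Along a sequence $m\to\infty$, let $v_m$ be unit eigenfunctions at level $\ell$, each depending on $\ell$ alternatives. Suppose their eigenvalues $\mu_m$ satisfy $m^2(1-\mu_m)\to\eta<\infty$. Then a subsequence converges in $L^2([0,1]^\ell)$ to a unit vector in the span of those $w_k$ with all $k_i\ge1$ and $a\|k\|_2^2=\eta$.*

*Proof.* We first establish compactness. Claim A.2 gives $\langle v_m,\Lambda v_m\rangle=O(m^{-2})$. Divide the positions into $N$ consecutive blocks of nearly equal size, and let $\Pi$ average over permutations within blocks. The averaging projections of the individual blocks commute. Applying the bound on $\Lambda$ from Claim A.2 within each block therefore gives

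$$\|v_m-\Pi v_m\|^2\le4\lceil m/N\rceil^2\langle v_m,\Lambda v_m\rangle=O(N^{-2}).$$

The function $\Pi v_m$ depends only on which blocks contain the $\ell$ alternatives. For fixed $N$ its values are bounded, since each block pattern has probability bounded below. It is thus within $o(1)$ of a function that is constant on each of the $N^\ell$ congruent subcubes. As $N$ is arbitrary, the sequence $(v_m)$ is precompact. Let $v$ be a subsequential limit; it has norm one.

Now regard $w_k$ as a function on rankings by setting $u_i=(j_i-1/2)/m$. Taylor's theorem and Fact 1 give

$$m^2(K-I)w_k=m\sum_i\partial_iw_k\,\mathbb ED_{j_i}+\frac12\sum_{i,h}\partial_i\partial_hw_k\,\mathbb ED_{j_i}D_{j_h}+O(1/m).$$

Let $r_i=\min(j_i,m+1-j_i)$. Since $\partial_iw_k$ vanishes at $u_i\in\{0,1\}$, we have $m|\partial_iw_k|=O(r_i)$. By (6), $|\mathbb ED_{j_i}|\le b(r_i)$. The first sum is therefore bounded, and it tends to zero when all $r_i\to\infty$.

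The second sum is also bounded, and Claim A.1 determines its limit outside a vanishing fraction of position tuples. Consequently

$$\big\|m^2(I-K)w_k-a\|k\|_2^2\,w_k\big\|\to0.\tag{7}$$

Taking inner products with $v_m$ yields $(\eta-a\|k\|_2^2)\langle v,w_k\rangle=0$. Also $\langle v,w_k\rangle=0$ if some $k_i=0$, because $v_m\perp U_{\ell-1}$. The $w_k$ form an orthogonal basis, so the claim follows. ∎

### A.3 Proof of Theorem 3.3

**(a)** The centered Borda vector is an eigenvector of $P$ exactly when (6) is affine in $j$. This holds for $m=3$.

For $m\ge4$, note that $b$ is a positive rescaling of $h(t)=t/(e^t-1)$, and

$$h'''(t)=\frac{3\sinh t-t(2+\cosh t)}{8\sinh^4(t/2)}<0\qquad(t>0).$$

The inequality holds because every nonzero Taylor coefficient of the numerator is negative. Thus the centered second differences $\Delta^2b$ are strictly decreasing. The second difference of (6) at $j=2$ is $\Delta^2b(2)-\Delta^2b(m-1)>0$, so (6) is not affine.

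If $\sigma$ places $x,y$ in positions $j,j+1$, then $H(\sigma,\tau)=(1-\phi)K(\sigma,\tau)$. Equation (2) becomes

$$\lambda\delta_j=(1-\phi)\sum_{\tau\in\mathcal L_{xy}}K(\sigma,\tau)\psi_{xy}(\tau).\tag{8}$$

As $\phi\to1$, all entries of $K$ tend to $1/m!$. Hence $\delta_i/\delta_j\to1$ for all $i,j$.

**(b)** The function $w_1$ of one alternative's position has mean zero. By (7) and Lemma 3.2(b), $\limsup m^2(1-\lambda)\le a$.

Apply Claim A.3 to $v_m(\sigma)=\alpha_{\sigma^{-1}(x)}$. Every limit point of $m^2(1-\lambda)$ has the form $ak^2$ with $k\ge1$, so it equals $a$. Since $\alpha$ is decreasing, $v_m\to\sqrt2\cos(\pi u)$ in $L^2$.

Finally, $\frac1m\sum_j\delta_j^2=\langle v_m,\Lambda v_m\rangle=O(m^{-2})$. Cauchy–Schwarz gives $|\alpha_i-\alpha_j|\le C\sqrt{|i-j|/m}$, so the convergence is uniform. ∎

### A.4 Proof of Lemma 3.4

**(a)** This follows from Theorem 3.3(b) and the fact that $0<\lambda<1$ for each $m$.

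**(b)** By Fact 3, any three consecutive alternatives keep their positions with probability at least $(1-\phi)^3\prod_{r\ge1}(1-\phi^r)>0$. Exchanging two adjacent alternatives in such an outcome multiplies its probability by at least $\phi$.

In (8), then, $x,y$ land in positions $(j-1,j+1)$ with probability at least $c$, and likewise in $(j,j+2)$, whenever these positions exist. Hence there is $c_0=c_0(\phi)\in(0,1)$ with

$$\delta_j\ge c_0\,\delta_{j\pm1}.\tag{9}$$

For $1\le j<m$, symmetry of $P$ gives

$$(1-\lambda)\sum_{i\le j}\alpha_i=\sum_{i\le j<k}P_{ik}(\alpha_i-\alpha_k).$$

The partial sums of $\alpha$ are concave in $j$, so they are at least $\min(\alpha_1,-\alpha_m)$. By Theorem 3.3(b), the left side is at least $c/m^2$, and $R\le C$.

By Fact 1, the terms with $k-i>r$ contribute at most $Cr\phi^r$. This is at most half the left side for some $r=O(\log m)$. By (9), the other terms contribute at most $r^3c_0^{-r}\delta_j$. Therefore $\delta_j\ge m^{-C}$.

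**(c)** We first show that every eigenvalue $\mu\ne\lambda$ at level $\ell\ge1$ satisfies

$$\mu\le\lambda e^{-c\ell/m^2}.\tag{10}$$

For $\ell$ above a constant depending on $\phi$, this follows from Claim A.2 and part (a).

For each of the remaining values of $\ell$, Claim A.3 gives $\liminf m^2(1-\mu)\ge2a$ along any sequence of such eigenvalues. Indeed, $\|k\|_2^2\ge2$ when $\ell\ge2$. When $\ell=1$, the eigenfunction is orthogonal to $\alpha$, so its limit is orthogonal to $w_1$ and $k\ge2$. Since $m^2(1-\lambda)\to a$, this proves (10) for large $m$. Decreasing $c$ handles the finitely many other $m$, because $\mu<\lambda$.

Take $c$ small enough for both (10) and Claim A.2, and put

$$\varepsilon=\sum_{\ell\ge1}m^{2\ell}e^{-c\ell T/m^2}.$$

By part (b), some $T\le Cm^2\log(m/\gamma)$ makes $\varepsilon<\min(1/2,\gamma\delta/4)$.

Let $E$ be the part of $K^T$ on the eigenspaces of $K$ with eigenvalues other than $1$ and $\lambda$. It is positive semidefinite. It has constant diagonal because it commutes with relabeling. By (10) and the dimension bound on levels,

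$$m!\,|E(\sigma,\tau)|\le\operatorname{tr}E\le\lambda^T\varepsilon.$$

The same reasoning on all mean-zero functions, using Claim A.2, gives $|m!\,K^T(\sigma,\tau)-1|\le\varepsilon$. This proves the asserted bounds on $pK^T$.

Finally, let $\bar p(\sigma)=p(\sigma^{xy})$. By Lemma 3.2(b), the projection of $p-\bar p$ onto the $\lambda$-eigenspace is

$$\frac{2\operatorname{gap}_{xy}(p)}{m!\,\|\psi_{xy}\|^2}\,\psi_{xy}.$$

We have $\|\psi_{xy}\|^2\le4$ and $\sum_\sigma|p(\sigma)-\bar p(\sigma)|\le2$. For every $\tau\in\mathcal L_{xy}$, it follows that

$$m!\,\big[(pK^T)(\tau)-(pK^T)(\tau^{xy})\big]\ge\lambda^T\Big(\frac{\gamma\delta}2-2\varepsilon\Big)>0.\qquad∎$$

## B Proof of Theorem 6.1

**A Gaussian inequality.** Let $d=m!-1$, and let $(h_a)_{a\in\mathbb Z_{\ge0}^d}$ be the orthonormal Hermite basis for the standard Gaussian measure on $\mathbb R^d$. Write $|a|=\sum_ka_k$ and

$$\mathcal B(F,G)=\sum_a\lambda^{|a|}\hat F(a)\hat G(a),\qquad M=\frac2\pi\arcsin\lambda.$$

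For mean-zero $F:\mathbb R^d\to\{-1,1\}$, we have $\mathcal B(F,F)\le M$ (Borell, 1985). Equality holds only if $F(z)=\operatorname{sign}(w\cdot z)$ almost everywhere, for some $w\ne0$ (Mossel and Neeman, 2015).

On the weakly compact convex set of mean-zero functions with values in $[-1,1]$, the map $F\mapsto\mathcal B(F,F)$ is weakly continuous and strictly convex. Its maximizers are therefore extreme points, which are $\{-1,1\}$-valued. By Cauchy–Schwarz, any $F,G$ in this set satisfy

$$\mathcal B(F,G)\le M,\quad\text{with equality only if }F=\operatorname{sign}(w\cdot z)\text{ for some }w\ne0.\tag{11}$$

**Passing to the limit.** Let $F_n(\boldsymbol\sigma)=2\Pr[x\succ_{f(\boldsymbol\sigma)}y]-1$, and define $G_n$ from $g$ in the same way. The disagreement probability is

$$\tfrac12\big(1-\mathbb E[F_n(\boldsymbol\sigma^\star)G_n(\boldsymbol\sigma)]\big).$$

By neutrality, $F_n$ is odd under exchanging $x,y$ on all ballots. Replacing $G_n$ by its odd part leaves the expectation unchanged, so we may assume both functions have mean zero.

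Choose an orthonormal eigenbasis $e_0=1,e_1,\dots,e_d$ of $K$, with eigenvalues $\lambda_k$. We may take each $e_k$ to be even or odd under the exchange, with $e_1$ a positive multiple of $\psi_{xy}$. Write $e=(e_1,\dots,e_d)$. Then $Z_n=n^{-1/2}\sum_ie(\sigma_i)$ converges in law to a standard Gaussian vector $Z$.

For $|a|\le n$, let $Q_{n,a}$ be the normalized sum of the products $\prod_ie_{k_i}(\sigma_i)$ in which each index $k\ge1$ occurs $a_k$ times. These functions form an orthonormal basis of the anonymous functions. They are eigenfunctions of $K^{\otimes n}$, with eigenvalues $\prod_k\lambda_k^{a_k}$.

As in Dynkin and Mandelbaum (1983), $Q_{n,a}-h_a(Z_n)\to0$ in probability. To see this, compare coefficients in

$$\prod_i\big(1+n^{-1/2}\,t\cdot e(\sigma_i)\big)=\exp\Big(t\cdot Z_n-\tfrac12\sum_kt_k^2+o(1)\Big),$$

where the error tends to zero in probability, uniformly for $t$ in compact subsets of $\mathbb C^d$.

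Along any subsequence, pass to a further one on which $(Z_n,F_n)$ converges in law to some $(Z,W)$. Put $F(z)=\mathbb E[W\mid Z=z]\in[-1,1]$. The variables $F_nQ_{n,a}$ are bounded in $L^2$, so $\mathbb E[F_nQ_{n,a}]\to\hat F(a)$. Construct $G$ similarly. Both $F$ and $G$ have mean zero.

Since $F_n$ is anonymous, we may expand it in the $Q_{n,a}$. By Lemma 3.2(b), terms with $|a|>r$ contribute at most $\lambda^r$ to the correlation. Hence

$$\mathbb E[F_n(\boldsymbol\sigma^\star)G_n(\boldsymbol\sigma)]\to\sum_a\Big(\prod_k\lambda_k^{a_k}\Big)\hat F(a)\hat G(a).\tag{12}$$

**The lower bound.** Let $\theta_k=\lambda_k/\lambda\in[-1,1]$, and define

$$\tilde F(z)=\mathbb E\,F\Big(\big(\theta_kz_k+\sqrt{1-\theta_k^2}\,Z_k\big)_{k\le d}\Big).$$

This function has mean zero and takes values in $[-1,1]$. Its Hermite coefficients are $\big(\prod_k\theta_k^{a_k}\big)\hat F(a)$. The limit in (12) is thus $\mathcal B(\tilde F,G)\le M$. Since $(1-M)/2=\arccos(\lambda)/\pi$, the lower bound follows.

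For $f=g=f_\alpha$, the two normalized score differences converge to standard Gaussians with correlation $\lambda$. Their signs differ with probability $\arccos(\lambda)/\pi$.

**Equality.** Suppose the disagreement probability converges to the bound. By (11), $\tilde F=\operatorname{sign}(w\cdot z)$. Then $\|\tilde F\|=1\ge\|F\|$, so $\hat F(a)=0$ whenever $\prod_k|\theta_k|^{a_k}<1$.

The linear Hermite coefficients of $\tilde F$ are proportional to $w$. If $e_k$ is odd and $k\ne1$, then $|\theta_k|<1$ by Lemma 3.2(b), so $w_k=0$. If $e_k$ is even, then $w_k=0$ because $F_n$ is odd. Thus $\tilde F=\pm\operatorname{sign}(z_1)$.

Since $\theta_1=1$, along our subsequence

$$\mathbb E[F_n\operatorname{sign}(Z_{n,1})]\to\mathbb E[F(Z)\operatorname{sign}(Z_1)]=\mathbb E[\tilde F(Z)\operatorname{sign}(Z_1)]=\pm1.$$

The original subsequence was arbitrary, so the absolute value of the left side tends to one. Apart from ties, whose probability vanishes, $\operatorname{sign}(Z_{n,1})$ is the spectral rule's order on $x,y$. By neutrality, the probability that $f$ and $f_\alpha$ agree is the same for every pair. A union bound over pairs completes the proof. ∎
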